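\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\allowdisplaybreaks
\begin{document}

\title{One Number per Server: Sharp Limits on Load Balancing with MaxWeight Scheduling in Cloud Computing Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cloud cluster with identical servers and MaxWeight scheduling, join-the-shortest-queue and power-of-two-choices routing are known to be throughput optimal and heavy traffic optimal. These routers read a separate queue length for every job type. We ask whether one number per server is enough. Each server reports the $\ell_p$ norm of its backlog vector, and arrivals go to the smallest report among $d\ge2$ randomly sampled servers. For every $p\ne2$, and in particular for the total backlog, we show that the fraction of the capacity region guaranteed over all clusters, with any number of job types and resources, is exactly $1/d$. Random routing achieves the whole region, so every additional choice makes the guarantee worse. For the total backlog, instability inside the capacity region occurs already with two servers, two resources and three job types. For $p=2$ the algorithm is throughput optimal. It is also heavy traffic optimal at relative interior points of facets, when the arrivals have uniformly bounded exponential moments.
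\end{abstract}

\section{Introduction}\label{sec:intro}

A job in a cloud cluster needs several resources at once, and a server can run many different combinations of jobs. The cluster therefore makes two decisions. A router assigns each arriving job to a server, and each server chooses which of its jobs to run.

Maguluri, Srikant and Ying \cite{MSYa,MSYb} let each server use MaxWeight scheduling \cite{TE}. They route each job type by join-the-shortest-queue (JSQ) or by power-of-two-choices, applied to the queues of that type. For identical servers they prove throughput optimality, and heavy traffic optimality when the arrival rate approaches the relative interior of a facet of the capacity region. Their reason for studying two choices is communication. With $M$ servers and $J$ job types, JSQ reads $MJ$ queue lengths per slot, and two choices read $2J$.

The natural next step is to remove the factor $J$. Each server reports a single load, such as its total backlog, and all jobs join the least loaded of $d$ sampled servers. This looks harmless. The router ignores job types, so every server receives the same mix of jobs. The case $d=1$ is random routing, which is throughput optimal for identical servers.

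We determine how far this step can be taken when the load is an $\ell_p$ norm of the backlog vector and $2\le d\le M$.
\begin{itemize}
\item If $p\ne2$, the fraction of the capacity region that is guaranteed over all clusters of $M$ identical servers is exactly $1/d$ (Section \ref{sec:main}). Two choices can lose half of the capacity. With $d=M$, the guarantee is the capacity of a single server. The examples that approach $1/d$ use very many job types and resources.
\item For $p=1$, some loss occurs with two servers, two resources and three job types (Section \ref{sec:three}).
\item If $p=2$, the algorithm is throughput optimal. At distance $\epsilon$ from a relative interior point of a facet, and under a uniform exponential moment bound, its mean workload is within $O(\log(1/\epsilon))$ of the lower bound of \cite{MSYb} (Section \ref{sec:euclid}). So two numbers per slot suffice in place of $2J$.
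\end{itemize}

The loss comes from bursts. MaxWeight can take arbitrarily longer than necessary to recover from a short overload, and the router can be made to supply such overloads forever. The construction for $p\ne2$ has three steps.
\begin{enumerate}
\item[(1)] \emph{Rotation:} We define an artificial index from the traffic that a server has received. If jobs join the smallest index, the servers take turns receiving the largest possible share.
\item[(2)] \emph{A weighted system:} A weighted MaxWeight scheduler stores this index in one queue. Other queues, refilled at each turn, keep the server away from the configuration that would clear its backlog.
\item[(3)] \emph{Removing the weights:} Splitting a class into many job types changes its MaxWeight weight and its $\ell_p$ norm by different factors when $p\ne2$. This turns the weighted system into an ordinary cluster.
\end{enumerate}

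For servers that work at a fixed rate, subcritical JSQ and power-of-$d$ networks are stable under every non-idling discipline \cite{FC,Bra}. Our examples show that this fails for servers with packing constraints. The earlier instability results for load balancing that we know of rely on non-identical servers \cite{Sha,SY} or on routing errors \cite{MP}. MaxWeight can be unstable in multihop networks \cite{AZ,BDW}, whereas here each job visits one server. We borrow two ideas. Lowering the weight of a flow by spreading it over many queues is used by Bramson, D'Auria and Walton \cite{BDW}. Proving transience through cycles of geometrically growing length is in the spirit of \cite{LK,RS}. The result for $p=2$ follows the three steps of \cite{ES,MSYb}, with a different proof of state space collapse.

\subsection*{Note on Notation}
We write $\|\cdot\|$ for the Euclidean norm, $x^+=\max(x,0)$, $x^-=(-x)^+$, and $x'$ for the time derivative of a path. Statements about derivatives hold almost everywhere. The constant $C$ may change from line to line. Symbols introduced in Sections \ref{sec:main}--\ref{sec:euclid} are local to their section.

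\section{System Model and Algorithm}\label{sec:model}

We use the discrete time model of \cite{MSYb} with $M\ge2$ identical servers. A type-$j$ job holds $r_{i,j}\ge0$ units of resource $i$ while it runs, and a server has $R_i$ units. The set of configurations is
\[
\mathcal S=\Big\{s\in\mathbb Z_+^J:\ \textstyle\sum_j r_{i,j}s_j\le R_i\text{ for all }i\Big\}.
\]
We assume that $\mathcal S$ is finite and contains all unit vectors. Its largest entry is $s_{max}$ and its convex hull is $\C_1$. The capacity region is $\C=M\C_1$. Put $h(x)=\max_{s\in\C_1}\ip xs$, so that $h(x)\ge\|x\|/\sqrt J$ for $x\ge0$.

Jobs have integer sizes of at most $D_{max}$ and may be preempted. Arrivals are i.i.d.\ across slots. The vector $a(t)$ gives the work of each type that arrives in slot $t$. It has mean $\lambda$, it is zero with positive probability, and $\E e^{\kappa_0\|a(t)\|}<\infty$ for some $\kappa_0>0$. The backlog vector of server $m$ satisfies
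\[
q^m(t+1)=q^m(t)+a^m(t)-s^m(t)+u^m(t).
\]
Here $a^m$ is the work routed to $m$ and $s^m$ is its configuration. The unused service $u^m_j\in[0,s_j^m]$ is zero when $q^m_j\ge D_{max}s_{max}$.

Let $\varphi$ be a symmetric norm, that is, a norm on finitely supported sequences that is unchanged by permutations and sign changes.

\begin{algorithm}
\caption{\label{alg}Least-Loaded Routing and MaxWeight Scheduling}
\begin{enumerate}
\item \emph{Routing:} Sample $d$ distinct servers uniformly at random. Send the arrivals of the slot to the sampled server with the smallest report $\varphi(q^m)$, breaking ties uniformly at random.
\item \emph{Scheduling:} Server $m$ picks $s^m\in\mathcal S$ to maximize $\ip{q^m}{s^m}$, and runs as many jobs as $s^m$ allows.
\end{enumerate}
\end{algorithm}

Scheduling ties and the choice of jobs within a type follow any stationary rule. The residual job sizes then form a Markov chain, in which the empty state can be reached from every state. The system is \emph{stable} if the empty state is positive recurrent.

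Let $\pi_m(t)$ be the probability, given the past, that server $m$ is chosen. Let $P_k$ be the probability that the sample meets a fixed set of $k$ servers. For every set $A$ of servers,
\begin{equation}\label{eq:share}
\textstyle\sum_{m\in A}\pi_m\le P_{|A|},
\end{equation}
with equality if all reports in $A$ are smaller than all reports outside $A$. We have $P_1=d/M$ and $P_2=(1+\beta)P_1$, where $\beta=(M-d)/(M-1)$. If $d\ge2$, then $\beta<1$, and $P_k>k/M$ for $0<k<M$.

Let $\mathcal E(t_1,t)$ be the sum of $(a^m-\pi_m\lambda)_m$ over the slots $t_1,\dots,t-1$. Call $[t_1,t_2]$ \emph{$\zeta$-typical} if $\|\mathcal E(t_1,t)\|\le\zeta(t_2-t_1)$ throughout it. The Chernoff bound for martingales gives, from any state,
\begin{equation}\label{eq:typ}
\mathbb P([t_1,t_2]\text{ is not $\zeta$-typical})\le Ce^{-(t_2-t_1)/C}.
\end{equation}
The constant depends only on $\zeta$, the cluster and the exponential moment bound. We need three standard facts.

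\begin{lem}\label{lem:fluid}
Take $\zeta_k$-typical paths on intervals of length $n_k\to\infty$, with $\zeta_k\to0$, initial backlogs $O(n_k)$, and arrival rates tending to $\lambda$. Divide time and space by $n_k$. A subsequence converges uniformly to a \emph{fluid solution}, that is, a Lipschitz path $Q\ge0$ with
\[
(Q^m)'=\pi_m\lambda-s^m+u^m .
\]
Here $s^m\in\C_1$, $\ip{Q^m}{s^m}=h(Q^m)$, $u^m\ge0$ and $\ip{Q^m}{u^m}=0$. The probability vector $\pi$ satisfies (\ref{eq:share}) and its equality case for the reports $\varphi(Q^m)$.
\end{lem}
\begin{IEEEproof}
The scaled $\mathcal E$ vanishes, and the cumulative sums of $\pi$, $s$ and $u$ are uniformly Lipschitz, so Arzel\`a--Ascoli applies. A strict inequality between weights or reports in the limit, or a positive queue, persists on a neighborhood for large $k$. This gives the stated conditions.
\end{IEEEproof}

The \emph{reflection} of a path $F$ is $F(t)+\max_{s\le t}F(s)^-$. It changes by at most $2e$ if $F$ changes uniformly by at most $e$.

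\begin{lem}\label{lem:refl}
Let $z=F+U\ge-e$, where $F$ and $U$ are continuous, and $U$ is nondecreasing, starts at $0$, and increases only when $z\le e$. Then $z$ is within $e$ of the reflection of $F$.
\end{lem}
\begin{IEEEproof}
For all $s\le t$ we have $U(t)\ge U(s)\ge-F(s)-e$. If $U(t)>0$, then $U(t)=z(s)-F(s)\le e-F(s)$ at the last point of increase $s\le t$.
\end{IEEEproof}

\begin{lem}\label{lem:trans}
Let jobs have unit size and independent Poisson arrivals with positive means. Suppose there is a state $q^*$ such that, from every state within $Ms_{max}$ of $q^*$ in each coordinate, the system never empties with positive probability. Then from every state the total backlog tends to infinity almost surely.
\end{lem}
\begin{IEEEproof}
Start empty. With positive probability, for $m=1,\dots,M$ the batch $(q^*)^m$ arrives in slot $m$ and joins server $m$, which is still empty. So the empty state is transient. Every state leads to it, so every state is transient. Only finitely many states have a given total backlog.
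\end{IEEEproof}

\section{Non-Euclidean Load Reports}\label{sec:main}

Let $\Phi(N)$ be the norm $\varphi$ of a vector with $N$ ones. We assume in this section that
\begin{equation}\label{eq:far}
\inf_N\frac{\Phi(N)}{\sqrt N}=0\quad\text{or}\quad\sup_N\frac{\Phi(N)}{\sqrt N}=\infty .
\end{equation}
This holds for every $\ell_p$ norm with $1\le p\le\infty$ and $p\ne2$.

\begin{prop}\label{prop:main}
Fix $2\le d\le M$ and a symmetric norm satisfying (\ref{eq:far}).
\begin{enumerate}
\item If $\rho<1/d$ and $\lambda\in\rho\,\C$, then Algorithm \ref{alg} is stable.
\item For every $\rho>1/d$ there is a cluster of $M$ identical servers, with unit jobs and independent Poisson arrivals of rate $\lambda\in\rho\,\C$, whose total backlog under Algorithm \ref{alg} tends to infinity almost surely.
\end{enumerate}
\end{prop}

We first prove the lower bound $1/d$ on the guaranteed fraction. The three steps of Section \ref{sec:intro} then give the matching upper bound.

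\subsection{Lower Bound}\label{sub:lower}

The mean work sent to a server is at most $(d/M)\lambda\in\rho d\,\C_1$. So the drift of $\sum_m\|q^m\|^2$ is at most $C-2(1-\rho d)\sum_mh(q^m)$, and Foster's criterion gives part 1. This argument works for any norm. For $d=1$ it shows that random routing is throughput optimal.

\subsection{Rotation}

Until Section \ref{sub:upper}, time is continuous and $t\ge1$. Put $\bar P_k=P_k/P_1$. Server $m$ receives a \emph{share} $\alpha_m(t)\ge0$, which stands for $\pi_m/P_1$, and
\begin{equation}\label{eq:alpha}
\textstyle\sum_{m\in A}\alpha_m\le\bar P_{|A|}\quad\text{for all }A.
\end{equation}
Define
\[
V=\frac3{1-\beta},\qquad\theta=\beta+\frac1V,\qquad T=30V,
\]
and let $v_m=V(\alpha_m-\theta)$. Then $V\ge3$ and $-V\le v_m\le2$, with $v_m=2$ when $\alpha_m=1$. Two different servers satisfy $v_m+v_l\le1$, with equality when $\alpha_m+\alpha_l=\bar P_2$. Put
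\begin{align*}
X_m(t)&=-1+\textstyle\int_1^tv_m,\qquad L_m(t)=\min_{s\le t}X_m(s),\\
H_m(t)&=\max\big(2^{m-M},\textstyle\max_{s\le t}X_m(s)\big).
\end{align*}
The artificial index of server $m$ is
\begin{align*}
\psi_m&=33H_m-32(X_m-L_m)\\
&=H_m+32(H_m-X_m)+32L_m .
\end{align*}
When a server has the full share, its index falls until $X_m$ regains its old maximum, and then rises slowly. When the server is starved, its index rises to $33H_m$ and stays there. For all shares,
\begin{equation}\label{eq:apriori}
\begin{gathered}
0<H_m\le2t,\qquad 0<-L_m\le Vt,\\
X_m-L_m\le2t,\qquad|\psi_m'|\le32V .
\end{gathered}
\end{equation}

Fix $\gamma\in(0,1)$. We say that the shares \emph{follow the index up to time $\bar t$} if the following holds for all nonempty $A$ and $1\le s\le t\le\bar t$. Whenever
\begin{equation}\label{eq:sep}
\max_{m\in A}\psi_m^+(r)+\gamma r\le\min_{m\notin A}\psi_m(r)\quad\text{for all }r\in[s,t],
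\end{equation}
where an empty minimum is $\infty$, we have
\begin{equation}\label{eq:follow}
\sum_{m\in A}\int_s^t\alpha_m\ge\bar P_{|A|}(t-s)-\frac{\gamma t}V .
\end{equation}

A time $\tau$ is \emph{ready} for the order $(1,\dots,M)$ if, at time $\tau$,
\begin{enumerate}
\item[(G1)] $\psi_m\ge\psi_1^++T^{-M-2}\tau/2$ for $m\ge2$;
\item[(G2)] $X_m\le-\tau/2$ for $m<M$;
\item[(G3)] $H_{m+1}\ge2H_m$ for $2\le m<M$, and $H_m\ge T^{m-M-1}\tau$ for all $m$.
\end{enumerate}
Readiness for other orders is defined by relabeling. The first server in the order is the \emph{leader}. Time $1$ is ready for $(1,\dots,M)$.

\begin{lem}\label{lem:rot}
Let $\gamma$ be small enough, depending only on $M$ and $d$. Suppose $\tau$ is ready for $(1,\dots,M)$ and the shares follow the index up to $T\tau$. Then $\int_\tau^{2\tau}\alpha_1\ge(1-\gamma)\tau$, and some $\hat\tau\in[2\tau,T\tau]$ is ready for $(2,\dots,M,1)$.
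\end{lem}
\begin{IEEEproof}
The hypotheses and (\ref{eq:apriori}) are homogeneous, so we rescale to $\tau=1$. Put $e=\gamma T$. The constants in $O(e)$ are absolute.

\emph{The leader's turn.} Let $t_1$ be the first time at which $\min_{m\ge2}\psi_m-\psi_1^+=e$, or $t_1=29V$ if that is earlier. For $1\le s\le t\le t_1$ and $m\ge2$, inequality (\ref{eq:follow}) with $A=\{1\}$ and the bound $v_1+v_m\le1$ give
\begin{equation}\label{eq:slopes}
\begin{aligned}
X_1(t)-X_1(s)&\ge2(t-s)-e,\\
X_m(t)-X_m(s)&\le-(t-s)+e .
\end{aligned}
\end{equation}
Hence, for $m\ge2$, we have $H_m(t)\le H_m(1)+e$ and
\[
(X_m-L_m)(t)\le\big((X_m-L_m)(1)-(t-1)\big)^++e .
\]
Therefore $\psi_m(t)\ge\psi_m(1)-O(e)$ on $[1,t_1]$. Also $\psi_m(t)=33H_m(1)+O(e)$ if $3\le t\le t_1$.

For the leader, $L_1(1)-e\le L_1(t)\le L_1(1)$, and there are two cases. If $H_1(t)=H_1(1)$, then $\psi_1(t)\le\psi_1(1)+O(e)$. Otherwise $H_1(t)-X_1(t)\le e$, and by (G2),
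\begin{equation}\label{eq:top}
\begin{aligned}
\psi_1(t)&=X_1(t)+32L_1(1)+O(e)\\
&\le X_1(t)-16+O(e).
\end{aligned}
\end{equation}
In both cases $\psi_1(t)\ge2(t-1)-33V-O(e)$, while $\psi_2(t)\le66+O(e)$. Since $25V-2>66$, we must have $t_1<29V$.

So the gap at $t_1$ equals $e$. By (G1), $\psi_1^+(t_1)\ge\psi_1^+(1)+T^{-M-2}/2-O(e)$. This rules out the first case and shows $\psi_1(t_1)>0$. Now (\ref{eq:top}) gives $X_1(t_1)\ge15$, and so $t_1\ge7$. In particular (\ref{eq:follow}) applies on $[1,2]$, which proves the first assertion. Put $H=H_2(1)\ge T^{1-M}$. At time $t_1$, both $\psi_1$ and $\psi_2$ equal $33H+O(e)$, and $\psi_m\ge66H-O(e)$ for $m\ge3$.

\emph{The handover.} Let $\kappa=T^{-M-1}$ and $\hat\tau=t_1+\kappa\le T$. On $[t_1,\hat\tau]$ each index moves by at most $32V\kappa\le H/10$. So (\ref{eq:sep}) holds there for $A=\{1,2\}$. With $\Delta_m=X_m(\hat\tau)-X_m(t_1)$, we obtain
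\[
\Delta_1+\Delta_2\ge\kappa-e .
\]
On the same interval $X_1>0$, and by (\ref{eq:slopes}),
\begin{equation}\label{eq:neg}
X_m\le3-t_1+e+2\kappa\le-\hat\tau/2\qquad(m\ge2).
\end{equation}
Thus $L_1$ and $H_2,\dots,H_M$ are constant there. The two formulas for $\psi$ give
\begin{align*}
\psi_2(\hat\tau)&\le33H-32\Delta_2^++O(e),\\
\psi_1(\hat\tau)&\ge X_1(t_1)+\Delta_1^++32L_1(t_1)\\
&\ge33H+\Delta_1^+-O(e).
\end{align*}
Hence $\psi_1-\psi_2\ge\kappa-O(e)\ge T^{-M-2}\hat\tau/2$ at time $\hat\tau$. At that time $\psi_2>0$, and $\psi_m-\psi_2\ge H$ for $m\ge3$. This is (G1) for the new order, and (\ref{eq:neg}) is (G2).

For $2\le m<M$, the old (G2) and (\ref{eq:slopes}) show that $H_m$ has not changed since time $1$. Moreover $H_M(1)\le H_M(\hat\tau)\le2+e$ and $H_1(\hat\tau)\ge15$. Since $\hat\tau\le T$, condition (G3) follows.
\end{IEEEproof}

\subsection{A Weighted System}

Fix a rational $\delta\in(0,1/4)$. The rational parameters $\eta\in(0,1)$, $\Lambda$, $\Omega$ and the integer $n$ are chosen below. Put
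\[
b=(V,V,-V),\quad k=(33,-32,33),\quad\Gamma=3V+33 .
\]
Each server has $n$ reserve queues, three pairs of gauge queues, and one marker queue. We omit the server index when possible. A class with rate $\lambda_g$ arrives at server $m$ at rate $\lambda_g\alpha_m$.
\begin{center}
\begin{tabular}{l|c|c|c}
class & rate & weight & at $t=1$\\\hline
reserve $B_j$ & $1$ & $\Omega^{n+1-j}$ & $1$\\
gauge $Z_i^\pm$ & $\Lambda\pm b_i$ & $1/2$ & $\Lambda\pm\xi_i(1)$\\
marker $D$ & $\Lambda$ & $\eta/(\Lambda+32V)$ & $0$
\end{tabular}
\end{center}
Here $\xi_i=(Z_i^+-Z_i^-)/2$, and $\xi(1)=(-1,0,1+2^{m-M})$ at server $m$. The superscripts in $Z_i^\pm$ are labels.

A server has finitely many \emph{modes}, each a vector of service rates. An \emph{ordinary mode} consists of a reserve option and three bits $\chi_0,\chi_2,\chi_3$.
\begin{itemize}
\item The reserve option is either \emph{solo $j$}, which serves only $B_j$, at rate $1-\delta$, or \emph{joint}, which serves every $B_j$ at rate $1-2\delta$.
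\item The queue $Z_i^\pm$ is served at rate $\Gamma\pm\sigma_i\ge0$, where $\sigma_i=\theta b_i-2V\chi_i-\eta k_i\chi_0$ and $\chi_1=0$.
\item The marker is served at rate $(\Lambda+32V)\chi_0$.
\end{itemize}
There is also one \emph{spare mode}. It serves no reserve queue, and serves every other class $g$ at rate $\lambda_g/\delta$.

The weight of a mode is the sum, over classes, of class weight times queue length times service rate. For an ordinary mode, the part that depends on the bits is
\begin{equation}\label{eq:bits}
-2V(\chi_2\xi_2+\chi_3\xi_3)+\eta\chi_0\big(D-\ip k\xi\big).
\end{equation}

A \emph{$\zeta$-run} is a choice of shares and service rates on $[1,\infty)$, with every queue equal to the reflection of its initial value plus its net input, such that at almost every time $t$:
\begin{enumerate}
\item[(R1)] each server uses a convex combination of modes whose weights are within $\zeta t$ of the maximum;
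\item[(R2)] (\ref{eq:alpha}) holds, and $\sum_{m\in\hat A}\alpha_m\ge\bar P_{|A|}$ whenever $A\subset\hat A$ and $D_m+\zeta t\le D_l$ for all $m\in A$, $l\notin\hat A$.
\end{enumerate}
So scheduling is approximately weighted MaxWeight, and routing is approximately by the marker. We also write $\chi_i$ for the average of a bit over the modes in use.

\begin{lem}\label{lem:emul}
Given $\gamma$, one can choose $\eta$ and $\Lambda$ so that the following holds for all small $\zeta$. Suppose that on $[1,\bar t]$ a $\zeta$-run does not use the spare mode, and $H_m(t)\ge T^{-M-1}t$ for all $m$. Then the shares follow the index up to $\bar t$, and $Z_1^++Z_1^-\ge2\Gamma t$ on $[1,\bar t]$ at every server.
\end{lem}
\begin{IEEEproof}
Until a gauge queue empties, we have
\[
\xi_i'=b_i(\alpha-\theta)+2V\chi_i+\eta k_i\chi_0 ,
\]
so $|\xi_i|<\Gamma t$. Also
\[
\tfrac12(Z_i^++Z_i^-)=\Lambda\big(1+\textstyle\int_1^t\alpha\big)-\Gamma(t-1).
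\]
Since $H\le V(1+\int_1^t\alpha)$, the last expression is at least $\Gamma t$ if $\Lambda\ge2\Gamma VT^{M+1}$. Hence no gauge queue empties, and the second assertion holds.

Let $i\in\{2,3\}$. By (\ref{eq:bits}) and (R1), $\chi_i=1$ if $\xi_i<-\zeta t$, and $\chi_i=0$ if $\xi_i>\zeta t$. In the first case $\xi_i'>0$, provided $33\eta<V$. So $\xi_i\ge-\zeta t$. The paths $X-L$ and $H-X$ are the reflections of $\xi_2(1)+\int v$ and $\xi_3(1)-\int v$. Lemma \ref{lem:refl} therefore gives, with absolute constants,
\begin{align*}
\xi&=(X,\,X-L,\,H-X)+O((\eta+\zeta)t),\\
\ip k\xi&=\psi+O((\eta+\zeta)t).
\end{align*}
Choose $\eta$ and then $\zeta$ small. By (\ref{eq:bits}), $\chi_0=1$ if $D>\psi+\gamma t/5$, and $\chi_0=0$ if $D<\psi-\gamma t/5$. When $\chi_0=1$ and $D>0$ we have $D'\le-32V$. By (\ref{eq:apriori}), it follows that
\[
D\le\psi^++\gamma t/5 .
\]

Now assume (\ref{eq:sep}). Put $\ell(r)=\max_{m\in A}\psi_m^+(r)+\gamma r/2$ and $\hat A(r)=\{m:D_m(r)<\ell(r)\}$. The markers in $A$ are at most $\ell-3\gamma r/10$. So (R2) gives $\sum_{m\in\hat A}\alpha_m\ge\bar P_{|A|}$.

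A server $m\in\hat A\setminus A$ has $D_m<\psi_m-\gamma r/2$, and hence $D_m'=\Lambda\alpha_m$. Thus, for $m\notin A$, the derivative of $(\ell-D_m)^+$ is $(\ell'-\Lambda\alpha_m)\mathbf 1_{\{m\in\hat A\}}$. Integrating, and using $\ell(s)\le67s$,
\[
\Lambda\int_s^t\alpha_m\mathbf 1_{\{m\in\hat A\}}\le(68+32V)t .
\]
This proves (\ref{eq:follow}) when $\Lambda\ge MV(68+32V)/\gamma$.
\end{IEEEproof}

The joint option could clear all reserve queues together. The next lemma shows that MaxWeight clears them one after another.

\begin{lem}\label{lem:res}
Given $K>1$ and the parameters above, one can choose $n$ and $\Omega$ so that the following holds for all small $\zeta$. If a server in a $\zeta$-run has $B_j(t_0)\ge\delta t_0/4$ for all $j$, then it does not use the spare mode during $[t_0,Kt_0]$.
\end{lem}
\begin{IEEEproof}
Take $n\ge8K/\delta$. Put $a=\delta t_0/(8n)$, $\bar B_j=\max_{i\le j}B_i$ and $\bar B_0=0$. Write $w_i=\Omega^{n+1-i}$ and $w^*=\max_iw_iB_i$.

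Suppose that $t_0\le t\le Kt_0$ and $\bar B_j(t)>a$. Then $w^*\ge w_j\delta t/(8nK)$. We always have $B_i\le t$, and the spare mode has weight at most $Ct$, with $C$ independent of $\Omega$. So, for large $\Omega$ and small $\zeta$, each of the three quantities $\sum_{i>j}w_iB_i$, the weight of the spare mode, and $\zeta t$ is less than $\delta w^*/4$. The best solo option contributes $(1-\delta)w^*$. Hence (R1) excludes the spare mode and the solo options $i>j$. If $\bar B_{j-1}=0$, it also excludes the joint option, which contributes at most $(1-2\delta)(1+\delta/4)w^*$.

It follows that $B_i-\bar B_{j-1}$ is nondecreasing at such times, for every $i>j$. Indeed, let $\nu$ be the rate at which the joint option serves each queue. Then $B_i'\ge\alpha-\nu$. If $\bar B_{j-1}>0$, then $\bar B_{j-1}'\le\alpha-\nu$. If $\bar B_{j-1}=0$, then $\nu=0$ and $\bar B_{j-1}'=0$.

Let $t_j$ be the first time at or after $t_{j-1}$ at which $\bar B_j\le a$, and suppose $t_n\le Kt_0$. Since $\bar B_{j-1}(t_{j-1})\le a$, we get $B_i(t_j)\ge B_i(t_{j-1})-a$ for $i>j$. Thus $B_j(t_{j-1})\ge\delta t_0/4-(j-1)a$, while $B_j(t_j)\le a$. Reserve service rates are below $1$, so
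\[
t_j-t_{j-1}\ge\delta t_0/4-na=\delta t_0/8 .
\]
Summing gives $t_n>Kt_0$, a contradiction. Therefore every $t\in[t_0,Kt_0]$ has $\bar B_j(t)>a$ for some $j$, and the spare mode is excluded.
\end{IEEEproof}

\begin{lem}\label{lem:grow}
The parameters and $\zeta>0$ can be chosen so that every $\zeta$-run has $Z_1^++Z_1^-\ge2\Gamma t$ at all servers and all times.
\end{lem}
\begin{IEEEproof}
Choose $\gamma\le\delta/2$ by Lemma \ref{lem:rot}, then $\eta,\Lambda$ by Lemma \ref{lem:emul}, then $n,\Omega$ by Lemma \ref{lem:res} with $K=T^{M+1}$, and finally $\zeta$.

Suppose that repeated use of Lemma \ref{lem:rot} has produced ready times $1=\tau_0<\dots<\tau_l$. For $i<l$, the leader at $\tau_i$ receives at least $(1-\delta/2)\tau_i$ in each reserve queue during $[\tau_i,2\tau_i]$, and serves at most $(1-\delta)\tau_i$. By Lemma \ref{lem:res}, it avoids the spare mode on $[2\tau_i,2K\tau_i]$. By the initial condition, every server avoids it on $[1,K]$.

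Each server leads once in every $M$ consecutive ready times, and $\tau_{i+1}\le T\tau_i$. So for each server these intervals cover $[1,T\tau_l]$. By (G3) and monotonicity, $H_m(t)\ge T^{-M-1}t$ on that interval. Lemma \ref{lem:emul} now applies up to $T\tau_l$, and Lemma \ref{lem:rot} produces $\tau_{l+1}\ge2\tau_l$. The result follows by induction.
\end{IEEEproof}

\subsection{Upper Bound}\label{sub:upper}

We now build the cluster. Choose $\delta$ with $d(1-3\delta)\rho\ge1$, and fix the system of Lemma \ref{lem:grow}. Let $w_g$ be positive integers proportional to its class weights. Let $r$ be a common denominator of its service rates.

The function $\Phi$ is nondecreasing and subadditive. So rounding $N$ down to a power of four changes $\Phi(N)/\sqrt N$ by a bounded factor. By (\ref{eq:far}), there are perfect squares $N,\hat N$ for which
\[
\omega=\frac{\Phi(N)/\sqrt N}{\Phi(\hat N)/\sqrt{\hat N}}
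\]
is as small as we wish. Replace the marker class by $w_D\hat N$ job types of scale $r_D=r\sqrt N$. Replace every other class $g$ by $w_gN$ job types of scale $r_g=r\sqrt{\hat N}$. For every class,
\begin{equation}\label{eq:split}
(\text{number of types})\cdot r_g^2=r^2N\hat Nw_g .
\end{equation}
Each type in class $g$ has unit jobs and Poisson arrivals of mean $r_g\lambda_g/P_1$. A mode with rates $s_g$ becomes the integer vector that offers $r_gs_g$ places to each type in class $g$.

The nonnegative vectors that are dominated by convex combinations of the modes form a down-closed rational polytope. Such a polytope is described by finitely many inequalities $\sum_jr_{i,j}s_j\le R_i$ with nonnegative coefficients. We take these as the resource constraints. Using a joint mode for a fraction $1-\delta$ of the time, and the spare mode otherwise, shows that $(1-3\delta)P_1\lambda\in\C_1$. Hence $\lambda\in\rho\,\C$.

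Start the cluster in a late slot $t_0$, within $Ms_{max}$ of the state in which each type of class $g$ has backlog $\lfloor t_0r_gQ_g(1)\rfloor$. Here $Q(1)$ is the initial state of the weighted system. A MaxWeight configuration is dominated by a convex combination of modes. All modes in this combination have maximum weight, and the domination is an equality at nonempty queues. We may therefore regard the combination as the offered service, by adding unused service at empty queues.

Divide time by $t_0$. Feed the shares $\pi_m/P_1$ and these combinations into the weighted system, and call its queues $Q_g^m(t)$. Fix $\hat\zeta>0$. By (\ref{eq:typ}), with probability tending to one as $t_0\to\infty$, we have $\|\mathcal E(t_0,t)\|\le\hat\zeta t$ for all $t\ge t_0$. On this event and for large $t_0$, Lemma \ref{lem:refl} gives
\begin{equation}\label{eq:close}
\Big|\frac{q_j^m(t_0t)}{t_0r_g}-Q_g^m(t)\Big|\le C\hat\zeta t\qquad(t\ge1)
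\end{equation}
for every type $j$ in class $g$, with $q$ interpolated linearly.

By (\ref{eq:split}) and (\ref{eq:close}), the weight of a mode in the cluster is a fixed multiple of its weight in the weighted system, up to an error $O(\hat\zeta t)$ after scaling. So (R1) holds for small $\hat\zeta$. The triangle inequality and $\Phi(w_gN)\le w_g\Phi(N)$ give
\[
\Big|\frac{\varphi(q^m(t_0t))}{t_0r_D\Phi(w_D\hat N)}-D_m(t)\Big|\le\omega\sum_{g\ne D}w_gQ_g^m(t)+C\hat\zeta t .
\]
The sum is at most a constant times $t$, and this constant does not depend on $N$ or $\hat N$. Choose $\omega$, and then $\hat\zeta$, so that the right side is less than $\zeta t/3$. For sets $A\subset\hat A$ as in (R2), the reports in $A$ are then smaller than those outside $\hat A$. A sample that meets $A$ therefore sends its jobs into $\hat A$, and (R2) holds.

Thus $Q$ is a $\zeta$-run. By Lemma \ref{lem:grow} and (\ref{eq:close}), every backlog $\|q^m\|$ grows linearly and the system never empties. Lemma \ref{lem:trans} completes the proof of Proposition \ref{prop:main}.

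\section{Three Job Types}\label{sec:three}

The construction above uses a very large number of job types. For the total backlog, a small cluster is enough to lose throughput.

\begin{prop}\label{prop:three}
Let $M=d=2$, and let $\varphi$ be the $\ell_1$ norm. Give each server $(L+2)N$ units of one resource and $2N$ units of another. Let three types of unit jobs need $(1,0)$, $(0,1)$ and $(4N,2N)$ units, and have independent Poisson arrivals with $\lambda=(2LN,2N,2/3)$. For every large $N$, and every $L$ large enough in terms of $N$, the rate $\lambda$ is in the interior of $\C$, but the total backlog under Algorithm \ref{alg} tends to infinity almost surely.
\end{prop}

The maximal configurations are $F=((L+2)N,2N,0)$ and $G=((L-2)N,0,1)$. The vector $0.6F+0.4G$ exceeds $\lambda/2$ in each coordinate, so $\lambda$ is interior. We will see that one server stays in $F$ while the other alternates evenly between $F$ and $G$, and that they periodically exchange roles. Type 3 is then served at rate about $1/2$, which is less than $2/3$.

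\subsection{The Limit of Large $L$}

Put $\eta=1/N$, and write a fluid solution as $Q^m=N(p_m,x_m,y_m)$. Define
\[
\Theta_m=\eta y_m/2,\qquad b_m=2p_m+x_m-\Theta_m .
\]
The weight of $F$ minus that of $G$ is $2N^2b_m$. So the fraction $f_m$ of time spent in $F$ is $1$ if $b_m>0$, and $0$ if $b_m<0$. With reflection at zero,
\begin{gather*}
p_m'=2L\pi_m-L+2-4f_m,\qquad x_m'=2\pi_m-2f_m,\\
y_m'=\eta(2\pi_m/3-1+f_m).
\end{gather*}

A gap between the two totals $p_m+x_m+y_m$ closes at rate at least $L-5$ and does not reopen. While it closes, the state moves by at most a constant times the gap. Afterwards $p_1-p_2$ is Lipschitz, uniformly in $L$. The sum $p_1+p_2$ has derivative $4(1-f_1-f_2)$ plus a reflection term, which acts only when $p_1+p_2=|p_1-p_2|$. So that term is bounded as well. The equation for $p_m$ then gives $\pi_m=1/2+O(1/L)$.

As $L\to\infty$, fluid solutions with equal totals and bounded initial states therefore converge, along subsequences, to solutions of the following \emph{limit model}. The totals have a common value $n$, the rule for $f_m$ is unchanged, and
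\begin{gather*}
x_m'=1-2f_m,\qquad y_m'=\eta(f_m-2/3),\\
(p_1+p_2)'=4(1-f_1-f_2)+v .
\end{gather*}
Here $x_m$ and $y_m$ are reflected at zero, $v\ge0$, and $v=0$ unless $p_1p_2=0$. Only states with $y_1,y_2>0$ will occur. Since $b_m=2n-x_m-2y_m-\Theta_m$,
\begin{equation}\label{eq:b}
b_m'=4(1-f_1-f_2)+x_{3-m}'+v+O(\eta).
\end{equation}

\begin{claim}\label{cla:basic}
For small $\eta$ the limit model has the following properties, also with the servers exchanged.
\begin{enumerate}
\item The condition $\min_mb_m\le0\le\max_mb_m$ is preserved.
\item Suppose $f_1=1$ and $p_1>0$ on an interval. Then $x_1$ falls to zero at unit speed and stays there. While $p_2>0$ we have $2p_2'\le-1+x_1'+O(\eta)$. Once $p_2=0$ it stays zero, and $x_2$ moves at unit speed to $\Theta_2$ and stays equal to it.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
If both $b_m$ are negative, both increase by (\ref{eq:b}). If both are positive and $p_1p_2>0$, both decrease by (\ref{eq:b}). If both are positive and $p_l=0$, then $x_l>0$ and $n'=-1+O(\eta)$, so $b_m'\le-1+O(\eta)$. This proves part 1.

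In part 2, while $p_2>0$, we have $2p_2'=-4f_2+x_1'-x_2'+O(\eta)$ and $x_2'\ge1-2f_2$. When $p_2=0$, we have $b_2=x_2-\Theta_2$ and $\Theta_2'=O(\eta^2)$. The assertions follow.
\end{IEEEproof}

\subsection{One Exchange of Roles}

Let $\mathcal M_1$ be the set of states with equal totals and $x_1=0$, $p_2=0$, $x_2=\Theta_2$. Let $\mathcal M_2$ be its mirror image. Let $z_1\in\mathcal M_1$ and $z_2\in\mathcal M_2$ be the states with $y_1=y_2=2/\eta$.

\begin{claim}\label{cla:cycle}
For small $\eta$, every solution of the limit model that starts within distance $\eta$ of $z_1$ passes through $\varrho z_2$, for some $\varrho\in[1+\eta/20,2]$, at a time in $[1,3/\eta]$. Until then $y_1,y_2\ge1/\eta$.
\end{claim}
\begin{IEEEproof}
On $[0,3/\eta]$ each $y_m$ moves by at most $2$, so $\Theta_m=1+O(\eta)$. Put $\Delta=y_1-y_2$. Initially $b_1=1+O(\eta)$. By Claim \ref{cla:basic}, the solution enters $\mathcal M_1$ in time $O(\eta)$, and remains there while $b_1=2\Theta_2-\Theta_1-2\Delta$ is positive. During this phase $f_1=1$ and $f_2=1/2+O(\eta^2)$, so
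\begin{equation}\label{eq:slow}
\Delta'=\tfrac\eta2+O(\eta^3),\qquad(y_1+y_2)'=\tfrac\eta6+O(\eta^3).
\end{equation}
The phase ends at a time $t_1$ with $b_1=b_2=0$ and $\Delta=1/2+O(\eta)$.

We show that the roles must now change. Put $I_m=y_m+\eta x_m/2$, $\kappa=2+\eta/2$ and $\nu=(2-\eta)/(1+\eta^2/4)>1$. Eliminating $n$ and $x_2$ from the definitions gives the identity
\begin{multline*}
b_1-\nu b_2+(2\nu-2)p_2+(1-\kappa\eta/2)x_1\\
=(2+\nu\eta/2)I_2-\kappa I_1 .
\end{multline*}
The left side is zero at $t_1$. Let $t_2$ be the first later time with $x_2=0$. On $(t_1,t_2)$ we have $I_1'\ge-\eta/6=I_2'$. So the right side has derivative at most $-\eta^2(\nu-1)/12<0$, and hence $b_1<\nu b_2$. By part 1 of Claim \ref{cla:basic}, $b_1\le0\le b_2$ on this interval, and they are not both zero. Where $b_2=0$ we thus have $f_1=0$, and (\ref{eq:b}) gives $b_2'>0$. So $b_2>0$ and $f_2=1$ almost everywhere, and $t_2=t_1+1+O(\eta)$.

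On $(t_1,t_2]$ we have $x_2<\Theta_2$ and $b_2\ge0$, so $p_2>0$. Apply part 2 of Claim \ref{cla:basic} with the servers exchanged. The queue $p_1$ starts at $\Theta_1/2$ and empties by time $t_1+1/2+O(\eta)$. Then $x_1$ rises toward $\Theta_1$, so $x_1(t_2)\ge1/2-O(\eta)$. From $t_2$ on, $b_2=2x_1+2\Delta-\Theta_2$. This is at least $1-O(\eta)$ until the solution enters $\mathcal M_2$, which it does by time $t_1+2$. Meanwhile $y_1$ and $y_2$ change by $O(\eta)$.

In $\mathcal M_2$, (\ref{eq:slow}) holds with the sign of $\Delta'$ reversed, and $b_2=2\Theta_1-\Theta_2+2\Delta$ stays positive until $\Delta=0$. The state is then a multiple of $z_2$. The two slow phases last $2/\eta+O(1)$ in total. So $y_1+y_2=4/\eta+1/3+O(\eta)$, and $\varrho=1+\eta/12+O(\eta^2)$.
\end{IEEEproof}

\subsection{Transience}

Fix a small $\eta$. Let $\mathcal K_i$ be the closed ball of radius $\epsilon_1$ around $z_i$. Choose $\epsilon_1$ so small that a fluid solution from $\mathcal K_1$ is within $\eta$ of $z_1$ when its totals become equal. By Claim \ref{cla:cycle} and compactness, for large $L$ every fluid solution from $\mathcal K_1$ comes within $\epsilon_1/2$ of some $\varrho z_2$ with $\varrho\in[1+\eta/20,2]$. It does so at a time in $[1,4/\eta]$, with $y_m\ge1/(2\eta)$ until then.

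Fix such an $L$. By Lemma \ref{lem:fluid} and (\ref{eq:typ}), a chain with $q/N\in\ell\mathcal K_1$ reaches a state with $q/N\in\varrho\ell\mathcal K_2$, for some such $\varrho$ and without emptying, except with probability $Ce^{-\ell/C}$. The same holds with the servers exchanged. The scales $\ell$ grow geometrically, so the failure probabilities sum to less than one if the first scale is large. The strong Markov property and Lemma \ref{lem:trans} prove Proposition \ref{prop:three}.

\section{Euclidean Load Reports}\label{sec:euclid}

Let $\ip cs=b>0$ define a facet of $\C$, with $c\ge0$ and $\|c\|=1$. Let $\lambda^*$ be in the relative interior of this facet. Consider arrival processes whose means $\lambda^{(\epsilon)}$ lie in the interior of $\C$ and tend to $\lambda^*$, where $\epsilon=b-\ip c{\lambda^{(\epsilon)}}$. Put $\sigma_\epsilon^2=\mathrm{var}\ip ca$, and define the workload $W=\sum_m\ip c{q^m}$.

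\begin{prop}\label{prop:euclid}
Let $\varphi$ be the Euclidean norm and $2\le d\le M$. Then Algorithm \ref{alg} is stable for every $\lambda$ in the interior of $\C$. If $\E e^{\kappa_0\|a\|}$ is bounded along the family above for some $\kappa_0>0$, then for small $\epsilon$ the steady state satisfies
\[
\frac{\sigma_\epsilon^2}{2\epsilon}-\frac b2\le\E W\le\frac{\sigma_\epsilon^2}{2\epsilon}+C\log\frac1\epsilon ,
\]
where $C$ does not depend on $\epsilon$. The lower bound holds for every stable policy.
\end{prop}

\subsection{Stability and Lower Bound}

Let $\lambda\in\rho\,\C$ with $\rho\le1$. For a fluid solution put $N=\max_m\|Q^m\|$, and let $A$ be the set of maximizers. At almost every time with $N>0$, every $m\in A$ satisfies
\begin{equation}\label{eq:N}
\begin{aligned}
NN'&=\pi_m\ip\lambda{Q^m}-h(Q^m)\\
&\le(\rho M\pi_m-1)h(Q^m).
\end{aligned}
\end{equation}
Moreover $\sum_{m\in A}\pi_m=1-P_{M-|A|}\le|A|/M$. So some $m\in A$ has $\pi_m\le1/M$, and $N'\le-(1-\rho)/\sqrt J$.

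If $\rho<1$, Lemma \ref{lem:fluid} and (\ref{eq:typ}) now give a constant $T$ such that $\E\|q(\lceil T\|q(0)\|\rceil)\|\le\|q(0)\|/2$ for initial states outside a finite set. This is the usual fluid criterion for positive recurrence \cite{Dai,MTa}.

Under any policy,
\begin{equation}\label{eq:W}
W(t+1)=W(t)+\ip c{a(t)}-b+U(t),
\end{equation}
where $0\le U\le b$, and $\E U=\epsilon$ in steady state. So $W$ dominates the single-server queue with arrivals $\ip ca$ and service $b$. The mean of that queue is at least $\sigma_\epsilon^2/(2\epsilon)-b/2$, as in \cite{ES,MSYb}.

\subsection{State Space Collapse}

Consider a fluid solution with $\lambda=\lambda^*$. Put $w=\sum_m\ip c{Q^m}/M$, which is nondecreasing, and $Y=\sqrt{N^2-w^2}$. Then $Y=0$ exactly when $Q^m=wc$ for all $m$. We claim that $NN'\le-c_1Y$ for some $c_1>0$.

If $A$ is not the set of all servers, then $\sum_{m\in A}\pi_m=1-P_{M-|A|}<|A|/M$, because $d\ge2$. The claim follows from (\ref{eq:N}) and $Y\le N$.

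Otherwise, let $Q^m_\perp$ be the component of $Q^m$ orthogonal to $c$. The facet contains a ball of some radius $\delta>0$ around $\lambda^*$. Hence $Mh(Q^m)\ge\ip{\lambda^*}{Q^m}+\delta\|Q^m_\perp\|$, and for every $m$,
\[
NN'\le\Big(\pi_m-\frac1M\Big)\ip{\lambda^*}{Q^m}-\frac\delta M\|Q^m_\perp\| .
\]
All entries of $\lambda^*$ are positive, so each $\ip{\lambda^*}{Q^m}$ lies between two constant multiples of $N$. Divide by it and sum over $m$. The routing terms cancel, and we get $NN'\le-c_1\max_m\|Q_\perp^m\|$. This proves the claim, since
\[
Y^2\le N^2-\min_m\ip c{Q^m}^2=\max_m\|Q^m_\perp\|^2 .
\]
Consequently $(Y^2)'\le-2c_1Y$. So $Y=0$ from time $N(0)/c_1$ on.

Now run the chain in steady state over all integer times. Put $\kappa=c_1/4$. Let $\tau$ be the smallest integer $t\ge1$ with $\max_m\|q^m(-t)\|\le\kappa t$. It is finite, because the system was empty infinitely often in the past.

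\begin{claim}\label{cla:back}
There are $\zeta,\epsilon_0,\tau_0>0$ such that $U(0)=0$ whenever $\epsilon<\epsilon_0$, $\tau\ge\tau_0$ and $[-\tau,0]$ is $\zeta$-typical.
\end{claim}
\begin{IEEEproof}
Otherwise take counterexamples with $\zeta,\epsilon\to0$ and $\tau\to\infty$, and scale by $\tau$. Lemma \ref{lem:fluid} gives a fluid solution on $[-1,0]$ with $N(-1)\le\kappa$ and $N(-1/2)\ge\kappa/2$. It has $Y=0$ from time $-3/4$ on. So $Q^m(0)=w(0)c$ for all $m$, and $w(0)\ge w(-1/2)\ge\kappa/2$.

Late in the sequence, every $q^m(0)$ is therefore large and almost parallel to $c$. Since $\mathcal S$ is finite, every MaxWeight configuration then satisfies $\ip cs=b/M$. No service is unused for types with $c_j>0$. So $U(0)=0$, a contradiction.
\end{IEEEproof}

\subsection{Upper Bound}

Let $G_t$ be $M\kappa t$ plus the sum of $\ip ca$ over the slots $-t,\dots,-1$. Then $W(0)\le G_t$ for $t\ge\tau$, and $\E G_t^2\le Ct^2$. If $[-t,0]$ is $\zeta$-typical, then $G_t\le Ct$. For an integer $y\ge\tau_0$, split according to whether $\tau\le y$. Claim \ref{cla:back}, (\ref{eq:typ}) and the Cauchy--Schwarz inequality give
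\begin{align*}
\E[WU]&\le Cy\,\E U+b\sum_{t\ge y}\E\big[G_t;\ [-t,0]\text{ not typical}\big]\\
&\le Cy\epsilon+Ce^{-y/C}.
\end{align*}
In the same way, $\E[\ip caU]\le y\epsilon+Ce^{-y/C}$. Taking $y$ to be a large multiple of $\log(1/\epsilon)$ makes both bounds $O(\epsilon\log(1/\epsilon))$.

If the drift of a nonnegative function is at most $g-f$, with $f,g\ge0$, then $\E f\le\E g$ in steady state \cite[Theorem 14.3.7]{MTb}. We apply this to $W^2$ and use (\ref{eq:W}):
\begin{align*}
2\epsilon\,\E W&\le2\E[WU]+\E\big[(\ip ca-b+U)^2\big]\\
&\le\sigma_\epsilon^2+C\epsilon\log(1/\epsilon).
\end{align*}
This proves Proposition \ref{prop:euclid}.

\section{Conclusions}

The per-type queue lengths used in \cite{MSYa,MSYb} can be replaced by one number per server, but the choice of that number matters. Among the $\ell_p$ norms, only the Euclidean norm keeps throughput optimality for all clusters of identical servers, and it also keeps heavy traffic optimality in the setting of Proposition \ref{prop:euclid}. Every other $\ell_p$ norm guarantees exactly a fraction $1/d$ of the capacity region.

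We have not determined the worst loss for a fixed number of job types. We have also not decided whether any symmetric norm other than a multiple of the Euclidean norm is throughput optimal. By Proposition \ref{prop:main}, such a norm would need $\Phi(N)$ to be of order $\sqrt N$.

\end{document}
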